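# Identifying Every Product of Binary Experts from Polynomially Many Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many observed variables are needed to determine the parameters of a product of experts with $\ell$ independent binary hidden variables and conditionally i.i.d. binary observables. Earlier work shows that a linear number suffices for local identifiability at almost every parameter value, but the only known guarantee of uniqueness requires $2^{\ell+1}-1$ observables. We prove that polynomially many observables, $O(\ell^{40})$, determine every such model, with no assumption of genericity, separation or boundedness. The proof compares the factors of the moments at all places of a number field. We also show that $2\ell+1$ observables are necessary and sufficient for local identifiability, which closes a factor-of-two gap, and that $O(\ell\log\ell)$ observables determine almost every model.

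## 1 Introduction

We study whether the parameters of a product of experts can be recovered from the distribution of its observed variables. In these models each hidden variable, or expert, multiplies the probability of an observation by a factor that depends on its own state (Hinton, 2002). We work with the version analyzed by Gordon *et al.* (2023), in which $\ell$ independent binary experts act on $n$ exchangeable binary observables.

A repeated test is a useful example. A device may have any of $\ell$ independent hidden faults. Each fault that is present has its own chance of spoiling a trial, and we see only which of $n$ trials the device passes. We would like to recover the number of faults, their frequencies and their strengths. If two models give the same distribution over $n$ trials, then testing more devices cannot tell them apart.

The model has $2\ell+1$ degrees of freedom. Treating all the experts as one hidden variable with $2^\ell$ states shows that $2^{\ell+1}-1$ observables determine it. Gordon *et al.* (2023) showed that $4\ell+1$ observables give *local* identifiability almost everywhere. Their result allows several distant models to share a distribution, and it does not cover exceptional parameter values. To our knowledge, no subexponential bound was known for uniqueness, even at almost every parameter value.

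We prove that $O(\ell^{40})$ observables determine every model. Experts may be arbitrarily rare, weak or similar, and they may be repeated. The exponent is large, and the theorem concerns exact distributions rather than estimation from samples. For typical parameters we obtain much smaller bounds: $2\ell+1$ observables for local identifiability, which is optimal, and $O(\ell\log\ell)$ for uniqueness.

Our argument uses the fact that each moment is a product with one factor per expert. If two models have the same moments, we cancel their common factors and obtain a multiplicative relation among the rest. We may assume that the parameters are algebraic numbers. A prime that divides one remaining factor must then divide another. We show that, on average over consecutive moments, the factors do not share enough primes for this to be possible. A separate argument handles factors that have almost no prime divisors.

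The estimates are independent of the degree and the size of the algebraic numbers involved. This is why the final bound depends only on the number of experts.

## 2 Background

The hidden variables $U_1,\dots,U_\ell\in\{0,1\}$ are independent, with priors $\pi_j=\Pr(U_j=1)$. Given $U$, the observables $X_1,\dots,X_n\in\{0,1\}$ are i.i.d. with

$$\Pr(X_i=1\mid U)=\prod_{j=1}^{\ell}\alpha_{j,U_j},\qquad \alpha_{j,0},\alpha_{j,1}\in[0,1].$$

By exchangeability and inclusion–exclusion, the distribution of the observables carries the same information as the moments $\mu_1,\dots,\mu_n$, where

$$\mu_t=\Pr(X_1=\dots=X_t=1)=\prod_{j=1}^{\ell}\big((1-\pi_j)\alpha_{j,0}^t+\pi_j\alpha_{j,1}^t\big).\tag{1}$$

We exclude the trivial case $\mu_1=0$.

Call expert $j$ *proper* if $\alpha_{j,U_j}$ takes two distinct nonzero values with positive probability. Label its states so that $\alpha_{j,0}>\alpha_{j,1}$, and put $a_j=\pi_j/(1-\pi_j)$ and $\beta_j=\alpha_{j,1}/\alpha_{j,0}$. Any other expert contributes a geometric sequence to Eq. 1. Thus, for $t\ge1$,

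$$\mu_t=\kappa\gamma^t\prod_{j\ \mathrm{proper}}(1+a_j\beta_j^t),\qquad \kappa,\gamma,a_j>0,\quad 0<\beta_j<1.\tag{2}$$

**Definition 1.** *The* essential parameters *of a model are $\kappa$, $\gamma$ and the multiset $\{(a_j,\beta_j)\}$. A model is* identified by $n$ observables *if every model with at most $\ell$ experts and the same $\mu_1,\dots,\mu_n$ has the same essential parameters.*

The essential parameters determine all the moments, so nothing more can be recovered. When all experts are proper we have $\kappa=\prod_j(1+a_j)^{-1}$, which leaves $2\ell+1$ free parameters. These determine the model up to permuting experts, relabeling states and moving a constant scale between experts. We call such a model *locally identifiable* if the map from these parameters to the moments is injective in a neighborhood of it.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

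### 2.1 Related Work

The closest work is that of Gordon *et al.* (2023). They distinguish local from full identifiability and prove the local version with $4\ell+1$ observables by root interlacing. For uniform priors their local bound is optimal. The exponential bound for uniqueness comes from the theory of binomial mixtures (Blischke, 1964).

For restricted Boltzmann machines with untied weights, Cueto *et al.* (2010) and Montúfar & Morton (2017) determine the dimension of the model, and Oneto & Vannieuwenhoven (2023) give conditions for generic uniqueness. These results do not cover exchangeable observables, whose parameters are not in general position.

Our model is also a fully connected noisy-or network with exchangeable children, and Eq. 1 is the product formula of Heckerman (1990). Halpern & Sontag (2013) learn sparse noisy-or networks by isolating one hidden variable and dividing its factor out of the moments. We use the same division to remove experts shared by two models. Their isolation step needs sparsity, which is absent here.

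Several of our tools come from Diophantine geometry. Bugeaud *et al.* (2003) show that $a^t-1$ and $b^t-1$ have a small greatest common divisor when $a,b$ are multiplicatively independent and $t$ is large in terms of $a,b$. We need a uniform estimate, and we prove an averaged one by the method of interpolation determinants (Laurent, 1994). Lemma 2 is a weak form of the quantitative versions of Bilu's (1997) equidistribution theorem (Petsche, 2005; Favre & Rivera-Letelier, 2006). Lemma 3 is related to the Zhang–Zagier bound on the heights of $x$ and $1-x$ (Zagier, 1993). The final step uses the classical factorization of gcd matrices (Smith, 1875).

## 3 Identifiability from Polynomially Many Moments

In this section we assume that two different models have the same first $n$ moments and deduce an upper bound on $n$. After recalling heights, we turn the assumption into a multiplicative relation (Section 3.2). We show that some number in the relation has non-negligible height (Section 3.3), and we estimate how much the factors have in common (Section 3.4). Section 3.5 combines these steps.

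### 3.1 Heights

The following facts are standard (Bombieri & Gubler, 2006, Chapter 1). Fix a number field $K$ containing the numbers under discussion. For each place $v$ of $K$, let $|\cdot|_v$ extend the usual or a $p$-adic absolute value of $\mathbb Q$. For a finitely supported function on places, write

$$\langle f\rangle=\sum_v\frac{[K_v:\mathbb Q_v]}{[K:\mathbb Q]}\,f_v .$$

Let $\iota_v=1$ at archimedean places and $\iota_v=0$ at finite places. The archimedean part of $\langle\cdot\rangle$ is the average $\mathbb E_\sigma$ over the embeddings $\sigma:K\to\mathbb C$, so $\langle\iota\rangle=1$.

The *product formula* states that $\langle\log|x|\rangle=0$ for $x\ne0$. The *height* is $h(x)=\langle\log^+|x|\rangle$, where $\log^+=\max(0,\log)$. It does not depend on $K$. For nonzero $x,y$ and integers $k$,

$$h(x^k)=|k|h(x),\quad h(xy)\le h(x)+h(y),\quad h(1-x)\le h(x)+\log2,\quad \big\langle|\log|x||\big\rangle=2h(x).$$

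We also use the following consequence of the theorem of Dobrowolski (1979): if $x\neq0$ has degree $D$ over $\mathbb Q$ and is not a root of unity, then $h(x)\ge c/D^2$.

We measure how small $1-x$ is at $v$ by

$$\lambda_v(x)=\log^+\frac1{|1-x|_v},\qquad \lambda_v(1)=\infty .$$

At a finite place, this is proportional to the power of the corresponding prime that divides $1-x$. For nonzero $x,y$ and integers $|i|,|j|\le d$ with $d\ge1$,

$$\lambda_v(x^iy^j)\ge\min\{\lambda_v(x),\lambda_v(y)\}-\iota_v\log 8d.\tag{3}$$

At a finite place this holds because the numbers within $\delta<1$ of $1$ form a multiplicative group. At an archimedean place, if $|1-x|,|1-y|\le\delta\le1/(8d)$, then $|i\log x+j\log y|\le4d\delta\le1/2$, and so $|1-x^iy^j|\le8d\delta$. In the remaining cases the right side of Eq. 3 is nonpositive.

### 3.2 Cancelling Factors

**Definition 2.** *A* progression *is a sequence $z(t)=a\beta^t$, $t\in\mathbb Z$, where $a>0$ and $0<\beta<1$ are real algebraic numbers. We write $\beta_z$ for its ratio.*

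Positive rational powers of a progression are again progressions.

**Lemma 1.** *Let $M=16\ell$, $N\ge4$ and $n\ge50M^2N$. Suppose that two sequences of the form in Eq. 2, each with at most $\ell$ factors, agree for $1\le t\le n$ but have different essential parameters. Then there are a nonempty set $Z$ of progressions and nonzero integers $\nu_z$, with $\sum_{z\in Z}|\nu_z|\le M$, such that:*

1. *For $|t|\le2N$, no $z(t)$ equals $1$, and $\prod_z(1-z(t))^{\nu_z}=1$.*
2. *The $2|Z|$ numbers $z(0)^{\pm1}$ are distinct.*
3. *For all $v$ and $t$, $\big|\sum_z\nu_z\log^+|z(t)|_v\big|\le Mb_v$, where $b_v=\max_z\big|\log|\beta_z|_v\big|$.*
4. *The heights $H=\max_zh(z(0))$ and $H_\beta=\max_zh(\beta_z)$ satisfy $H_\beta\le6H/n$.*

*Proof.* The two multisets differ, since otherwise $\mu_1$ and $\mu_2$ would force $\kappa$ and $\gamma$ to agree. The existence of such a pair of parameter values is a first-order statement with rational coefficients. By the Tarski–Seidenberg transfer principle, we may take all parameters to be real algebraic.

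Let $x_j(t)=a_j\beta_j^t$ and $x'_j(t)=a'_j(\beta'_j)^t$ be the progressions of the two models. In the free abelian group on progressions, form $\omega=\sum_j[x_j]-\sum_j[x'_j]\ne0$. Dividing the moments gives

$$\prod_x(1+x(t))^{\omega_x}=(\kappa'/\kappa)(\gamma'/\gamma)^t,\qquad1\le t\le n.\tag{4}$$

Let $T$ be the shift $(Ty)(t)=y(t+1)$, and define

$$\omega'=\sum_x\omega_x\big([x^2]-[x]\big),\qquad \nu=\sum_y\omega'_y\big([Ty]-2[y]+[T^{-1}y]\big).$$

A term of $\omega$ with the largest ratio survives in $\omega'$, so $\omega'\neq0$. The shift acts freely, so in each orbit that meets the support of $\omega'$, an extreme term survives in $\nu$. Hence $\nu\ne0$, and the same ratios occur in $\nu$ and $\omega'$. Let $Z$ be the support of $\nu$. We have $\sum|\omega'_y|\le4\ell$ and $\sum|\nu_z|\le M$.

The second difference of $t\mapsto\log^+|y(t)|_v$ lies between $0$ and $|\log|\beta_y|_v|$. This gives property 3.

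Call $t\in[2,n-1]$ *good* if the numbers $z(t)^{\pm1}$, $z\in Z$, are distinct and $x(t')\ne1$ whenever $\omega_x\ne0$ and $|t'-t|\le1$. Each equation $z(t)=z'(t)$ with $z\ne z'$, each equation $z(t)z'(t)=1$, and each equation $x(t')=1$ has at most one solution. So at most $M^2+6\ell\le2M^2$ integers in $[2,n-1]$ are not good. At a good $t$, substitute $1+x=(1-x^2)/(1-x)$ in Eq. 4 and take the multiplicative second difference. This gives $\prod_z(1-z(t))^{\nu_z}=1$.

Since $n\ge50M^2N$, each of $[2,n/3]$ and $[2n/3,n-1]$ contains $2M^2+1$ disjoint blocks of $4N+1$ consecutive integers. Each therefore contains a block of good integers. Let $t_1,t_2$ be the centers of these two blocks. For every $z\in Z$,

$$\tfrac n3\,h(\beta_z)\le h\big(z(t_2)/z(t_1)\big)\le h(z(t_1))+h(z(t_2)).$$

So at one of the two centers, $\max_zh(z(t_i))\ge nH_\beta/6$. Shifting that center to $0$ gives all four properties. ∎

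### 3.3 Excluding Small Heights

When $H$ is very small, the factors $1-z(t)$ have almost no prime divisors. We exclude this case using the complex embeddings.

Write $\operatorname{sgn}x=x/|x|$. Let $x\in\mathbb C\setminus\{0\}$, $u=\operatorname{sgn}x$, $0<\epsilon\le1/2$ and $r=1-\epsilon$. Then

$$\log|1-x|\le\log|1-ru|+\epsilon+\tfrac2\epsilon\big|\log|x|\big|.\tag{5}$$

To see this, note that $|1-ru|^2=\epsilon^2+r|1-u|^2$. Hence $|1-ru|\ge\epsilon$ and $|1-u|\le(1+\epsilon)|1-ru|$. For $|x|\le1$ we get

$$|1-x|\le|1-u|+1-|x|\le|1-ru|\big(1+\epsilon+|\log|x||/\epsilon\big).$$

For $|x|>1$, apply this to $1/\bar x$ and use $|1-x|=|x|\,|1-1/\bar x|$.

**Lemma 2.** *If $x\ne0$ is algebraic and is not a root of unity, then $|\mathbb E_\sigma\operatorname{sgn}(\sigma x)|\le C\,h(x)^{1/5}$.*

*Proof.* We may assume $0<h=h(x)\le1/4$. Let $x_1,\dots,x_D$ be the conjugates of $x$, let $u_i=\operatorname{sgn}x_i$, and let $L>0$ be the leading coefficient of its minimal polynomial over $\mathbb Z$. Then $\log L+\sum_i\log^+|x_i|=Dh$ and $\sum_i|\log|x_i||\le2Dh$.

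The discriminant is a nonzero integer, so $L^{2D-2}\prod_{i\ne j}|x_i-x_j|\ge1$. It follows that

$$\sum_{i\ne j}\log|1-x_j/x_i|\ge-3D^2h.$$

Expanding the logarithm as a power series also gives

$$\sum_{i\ne j}\log|1-ru_j\bar u_i|=D\log\frac1\epsilon-\sum_{k\ge1}\frac{r^k}{k}\Big|\sum_iu_i^k\Big|^2 .$$

Combine these using Eq. 5 and keep only the term $k=1$:

$$\frac12\Big|\frac1D\sum_iu_i\Big|^2\le\frac{\log(1/\epsilon)}{D}+\epsilon+\frac{8h}{\epsilon}+3h .$$

Take $\epsilon=\sqrt h$. Dobrowolski's bound gives $1/D\le C\sqrt h$, so the right side is at most $C\sqrt h\log(1/h)\le Ch^{2/5}$. ∎

**Lemma 3.** *In the setting of Lemma 1, $H\ge cM^{-6}$.*

*Proof.* List the numbers $z(0)$ as $z_1,z_2,\dots$, with exponents $\nu_1,\nu_2,\dots$, so that the real number $|\log z_i|$ is smallest at $i=1$. By property 2, this minimum is positive and is attained only once. For an embedding $\sigma$, put $u_i=\operatorname{sgn}(\sigma z_i)$ and

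$$\phi_i=\log|1-\sigma z_i|,\qquad\psi_i=\log|1-ru_i|=-\sum_{k\ge1}\frac{r^k}{2k}\big(u_i^k+u_i^{-k}\big).$$

For $k\ne0$, the numbers $z_i^k$ and $z_i^k/z_1$ are positive reals of height at most $2|k|H$. The only one that is a root of unity is $z_1/z_1$. Since $\sum_{k\ge1} r^kk^{-4/5}\le C\epsilon^{-1/5}$, Lemma 2 gives

$$|\mathbb E_\sigma\psi_i|\le\delta,\qquad\Big|\mathbb E_\sigma[\psi_i\bar u_1]+\tfrac r2\mathbf 1_{i=1}\Big|\le\delta,\qquad\text{where }\delta=C(H/\epsilon)^{1/5}.$$

At finite places, $\log|1-z_i|_v\le\log^+|z_i|_v$. The product formula therefore gives $\mathbb E_\sigma\phi_i\ge-H$. Eq. 5 gives $\mathbb E_\sigma(\phi_i-\psi_i)^+\le\epsilon+4H/\epsilon$. Hence

$$\mathbb E_\sigma|\phi_i-\psi_i|=2\,\mathbb E_\sigma(\phi_i-\psi_i)^+-\mathbb E_\sigma(\phi_i-\psi_i)\le2\epsilon+9H/\epsilon+\delta .$$

By property 1, $\sum_i\nu_i\phi_i=0$ for every $\sigma$. Multiplying by $\bar u_1$ and averaging,

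$$\tfrac14\le\tfrac r2|\nu_1|\le M\big(2\epsilon+9H/\epsilon+2\delta\big).$$

With $\epsilon=1/(16M)$, this reads $1/8\le144M^2H+CM(MH)^{1/5}$, which implies the claim. ∎

### 3.4 Measuring Shared Divisors

**One progression.** We first show that $N$ consecutive factors behave almost as if they were pairwise coprime.

**Lemma 4.** *Let $N\ge4$, and let $z(t)=a\beta^t$ be a progression with $z(t)\ne1$ for $0\le t<N$. Then*

$$\Big|\Big\langle\max_{0\le t<N}\lambda(z(t))\Big\rangle-Nh(a)\Big|\le h(a)+CE,\qquad E=\sqrt N\log N+N^{5/2}h(\beta).$$

*Proof.* Put $q=1/\beta$ and $x_t=q^t$. Let $P(X)=\prod_{t<N}(X-x_t)$ and $P_t(X)=P(X)/(X-x_t)$. Write $\|\cdot\|_v$ for the largest absolute value of a coefficient, and let $\rho_v=|\log|\beta|_v|$.

We first bound the coefficients of $P$. Up to sign, these are the elementary symmetric polynomials $e_k$ in the $x_t$. Let $V\neq0$ be the Vandermonde determinant of the $x_t$, and let $m=\lceil\sqrt N\rceil$.

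Consider an alternant $\det(x_t^{\,p_i})$ with $p_1<\dots<p_N$. Multiplying it by $e_k$ gives the sum of the alternants obtained by raising $k$ of the exponents by one. Those with a repeated exponent vanish, and the others have distinct exponent sets. Starting from $V$, after $j\le m$ multiplications all exponents lie in $\{0,\dots,N+j-1\}$, so there are at most $\binom{N+j}{j}\le(2N)^m$ possible exponent sets. Thus $Ve_k^m$ is a sum of at most $(2N)^{m^2}$ alternants. Each is a signed sum of $N!$ monomials of degree less than $2N$ in every $x_t$. Therefore

$$\log|V|_v+m\log\|P\|_v\le\iota_v\big(m^2\log2N+\log N!\big)+2N^3\rho_v .$$

The product formula gives $\langle\log\|P\|\rangle\le CE$. Synthetic division gives

$$\log\|P_t\|_v\le\log\|P\|_v+N^2\rho_v+\iota_v\log N.\tag{6}$$

Now define

$$A=\Big\langle\log\max\big\{|P(a)|,\ \max_t|P_t(a)|\big\}\Big\rangle=\Big\langle\max_t\log^+\frac1{|a-x_t|}\Big\rangle,$$

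where the equality is the product formula for $P(a)\ne0$. Since $|1-z(t)|_v=|\beta|_v^t|a-x_t|_v$, the quantity $A$ is within $2Nh(\beta)$ of $\langle\max_t\lambda(z(t))\rangle$. Bounding each polynomial value by its coefficients and using Eq. 6 gives $A\le Nh(a)+CE$.

For the lower bound, let $(q)_k=\prod_{i=1}^k(1-q^i)$. Direct factorization and the $q$-binomial theorem give, respectively,

$$P_t(x_t)=\pm q^{\binom t2+t(N-1-t)}(q)_t(q)_{N-1-t},\qquad e_t(x_0,\dots,x_{N-2})=\frac{q^{\binom t2}(q)_{N-1}}{(q)_t(q)_{N-1-t}} .$$

So for $0\le j<N$, Lagrange interpolation of $X^j$ takes the form

$$(q)_{N-1}\,a^j=\sum_{t<N}\pm\,x_t^{\,j-N+2}\,e_t(x_0,\dots,x_{N-2})\,P_t(a).$$

The numbers $e_t(x_0,\dots,x_{N-2})$ are the coefficients of $P_{N-1}$, up to sign. Taking $j=0$ and $j=N-1$,

$$\log|(q)_{N-1}|_v+(N-1)\log^+|a|_v\le\log\max_t|P_t(a)|_v+\log\|P_{N-1}\|_v+N^2\rho_v+\iota_v\log N .$$

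Since $(q)_{N-1}\ne0$, the product formula and Eq. 6 give $(N-1)h(a)\le A+CE$. ∎

**Two progressions.** For the rest of this subsection we work in the setting of Lemma 1. Maxima over $t$ range over $0\le t<N$. Put

$$d=\lceil2\sqrt N\rceil,\qquad R=\sqrt N\,(H+\log N)+N^{5/2}H_\beta .$$

For $z,z'\in Z$, the extent to which their factors are small simultaneously is

$$J_v(z,z')=\max_t\min\{\lambda_v(z(t)),\lambda_v(z'(t))\}.$$

**Lemma 5.** *If there are no integers $1\le p,q<d$ with $z^p=z'^q$, then $\langle J(z,z')\rangle\le CR$.*

*Proof.* Write $z(t)=a\beta^t$ and $z'(t)=a'\beta'^t$.

Suppose first that $\beta^p=\beta'^q$ for some $1\le p,q<d$. Then $w=z(t)^p/z'(t)^q$ does not depend on $t$, and $w\ne1$ by assumption. Eq. 3 gives $J_v\le\lambda_v(w)+\iota_v\log8d$. Since $\langle\lambda(w)\rangle=h(1-w)\le2dH+\log2$, the claim follows.

Otherwise, because $\beta,\beta'\in(0,1)$, the $d^2$ numbers $\xi_{ij}=\beta^i\beta'^j$ with $0\le i,j<d$ are distinct. Consider the $3N-1$ row vectors

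$$\mathbf a_s=\big(a^ia'^j\xi_{ij}^s\big)_{i,j}\quad(0\le s<N),\qquad\mathbf b_k=\big(\xi_{ij}^k\big)_{i,j}\quad(|k|<N).$$

We claim that they are linearly independent. A nontrivial relation has the form

$$a^ia'^jF(\xi_{ij})=G(\xi_{ij})\qquad\text{for all }i,j,$$

where $F$ is a polynomial of degree less than $N$ and $G$ is a Laurent polynomial with exponents in $(-N,N)$. Since $d^2\ge4N$, if one of $F,G$ is zero then so is the other. So both are nonzero.

The Laurent polynomial $G(\beta X)F(X)-aG(X)F(\beta X)$ vanishes at the $d(d-1)\ge3N$ points $\xi_{ij}$ with $i<d-1$. Its exponents lie in $[-N+1,2N-2]$, so it vanishes identically. The nonzero zeros and poles of $G/F$ thus form a finite set invariant under multiplication by $\beta$, and such a set is empty. Hence $G/F$ is a constant multiple of $X^k$ with $|k|\le2N$, and $a=\beta^k$. Then $z(-k)=1$, contradicting property 1.

We may therefore choose $3N-1$ columns whose determinant $\Delta$ is nonzero. Fix $v$, and put $\theta_v=Nd\big(|\log|\beta|_v|+|\log|\beta'|_v|\big)$. We show that

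$$\log|\Delta|_v\le-NJ_v+Nd\big(\log^+|a|_v+\log^+|a'|_v\big)+3N\theta_v+C\iota_vN\log N.\tag{7}$$

If $J_v\le\iota_v\log8d$, this follows by expanding the determinant. Otherwise let $t$ attain $J_v$, and subtract $\mathbf b_{s-t}$ from $\mathbf a_s$ for every $s$. The new entries of these $N$ rows are $(z(t)^iz'(t)^j-1)\xi_{ij}^{s-t}$. By Eq. 3, they have absolute value at most $(8d)^{\iota_v}e^{\theta_v-J_v}$. Expanding the determinant again gives Eq. 7.

Apply the product formula to $\Delta$ and divide by $N$. This gives $\langle J\rangle\le2dH+12NdH_\beta+C\log N\le CR$. ∎

Call $z,z'$ *dependent* if some positive integer power of one equals a positive integer power of the other. In that case $z=y^p$ and $z'=y^q$ for a unique progression $y$ and coprime $p,q\ge1$, and we set $g(z,z')=h(y(0))$. For other pairs we set $g(z,z')=0$. We also define

$$D_v(z,z')=\max_t\min\Big\{\lambda_v(z(t)),\ \lambda_v(z'(t)),\ \big|\lambda_v(z(t))-\lambda_v(z'(t))\big|\Big\}.$$

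This is small when the two factors, whenever both are small, have about the same size.

**Lemma 6.** *For all $z,z'\in Z$, including $z=z'$,*

$$\big|\langle J(z,z')\rangle-Ng(z,z')\big|\le CR,\qquad\langle D(z,z')\rangle\le CR.$$

*Proof.* If Lemma 5 applies, then $g(z,z')\le H/d$, so $Ng(z,z')\le R$. Also $D_v\le J_v$, and both claims follow.

Otherwise $z=y^p$ and $z'=y^q$ with coprime $p,q<d$. By Bézout's identity, $y=z^iz'^j$ for some $|i|,|j|\le d$. Using Eq. 3 in both directions,

$$\big|\min\{\lambda_v(z(t)),\lambda_v(z'(t))\}-\lambda_v(y(t))\big|\le\iota_v\log8d.\tag{8}$$

The first claim is now Lemma 4 applied to $y$.

For the second claim, fix $t$ and write $x=y(t)$ and $\delta=|1-x|_v$. We use $1-x^p=(1-x)(1+x+\dots+x^{p-1})$, and the same identity for $q$.

Let $v$ be finite. If $\delta\ge|pq|_v$, the minimum in Eq. 8 is at most $-\log|pq|_v$. If $\delta<|pq|_v$, then $|1-x^p|_v=|p|_v\delta$ and $|1-x^q|_v=|q|_v\delta$. Hence $D_v\le-\log|pq|_v$.

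Let $v$ be archimedean. If $\delta\ge1/(16d)$, the minimum in Eq. 8 is at most $2\log16d$. Otherwise $|1-x^k|_v<1/2$ for $0\le k\le d$. Then $|1-x^p|_v\in[p\delta/2,3p\delta/2]$, and likewise for $q$, so the two values of $\lambda_v$ differ by at most $\log3d$. Hence $D_v\le2\log16d$.

Summing over places, $\langle D\rangle\le\log(pq)+2\log16d\le CR$. ∎

### 3.5 Identifiability Guarantee

**Theorem 1.** *There is an absolute constant $C_0$ such that every product of at most $\ell$ binary experts is identified by $n$ observables whenever $n\ge C_0\ell^{40}$. More generally, two sequences of the form in Eq. 2, each with at most $\ell$ factors, that agree for $1\le t\le n$ have the same essential parameters.*

*Proof.* Let $M=16\ell$ and $N=C_1M^{23}$, where $C_1$ is a large absolute integer. We choose $C_0$ large in terms of $C_1$, so that $n\ge50M^2N$. If the theorem fails, Lemma 1 supplies $Z$ and $\nu$. We bound the quadratic form

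$$Q_v=\sum_{z,z'\in Z}\nu_z\nu_{z'}J_v(z,z')$$

from both sides, on average over places.

**Lower bound.** Dependence is an equivalence relation on $Z$. The members of a class can be written as $z=y^{m_z}$, for one progression $y$ and distinct positive integers $m_z$. Then $g(z,z')=h(y(0))\gcd(m_z,m_{z'})$. The gcd counts the roots of unity $\zeta$ with $\zeta^{m_z}=\zeta^{m_{z'}}=1$. So the class contributes

$$h(y(0))\sum_\zeta\Big(\sum_{z:\ \zeta^{m_z}=1}\nu_z\Big)^2\ \ge\ 0$$

to $\sum\nu_z\nu_{z'}g(z,z')$.

By Lemma 3, $H>0$. An element attaining $H$ has the largest exponent $m$ in its class. For every other $z$ in that class, $\gcd(m,m_z)$ divides $m/p$ for some prime $p\mid m$. Choose one such prime for each $z$, giving at most $M-1$ distinct primes. The number of $m$-th roots of unity that are not $(m/p)$-th roots for any chosen $p$ is

$$m\prod_p\Big(1-\frac1p\Big)\ge m\prod_{i=2}^M\Big(1-\frac1i\Big)=\frac mM .$$

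For each of these roots the inner sum has exactly one term, which is a nonzero integer. Thus $\sum\nu_z\nu_{z'}g(z,z')\ge H/M$, and Lemma 6 gives

$$\langle Q\rangle\ge NH/M-CM^2R.\tag{9}$$

**Upper bound.** Define

$$s_v=\max_{z}\max_{1\le j\le N}\lambda_v(\beta_z^j)+\iota_v\log8,\qquad\eta_v=s_v+b_v+\max_{z,z'}D_v(z,z').$$

Lemma 4 with $a=\beta=\beta_z$ gives $\langle s\rangle\le CMR$. Also $\langle b\rangle\le2MH_\beta$. Together with Lemma 6, these give $\langle\eta\rangle\le CM^2R$.

Fix a place $v$. For every $x\neq1$, the number $\log|1-x|_v$ is within $\iota_v\log2$ of $\log^+|x|_v-\lambda_v(x)$. Properties 1 and 3 of Lemma 1 therefore imply

$$\Big|\sum_z\nu_z\lambda_v(z(t))\Big|\le M\eta_v,\qquad0\le t<N.\tag{10}$$

Let $\Lambda_z=\max_t\lambda_v(z(t))$, and choose a maximizer $t_z$. For $t\ne t_z$, Eq. 3 applied to the quotient of $z(t)$ and $z(t_z)$ gives

$$\lambda_v(z(t))\le s_v\le\eta_v.\tag{11}$$

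Partition $Z$ into the groups $Z_t=\{z:t_z=t\}$. By Eq. 11, $J_v(z,z')\le\eta_v$ when $z,z'$ lie in different groups. Such pairs contribute at most $M^2\eta_v$ to $Q_v$.

Now fix a nonempty group $Z_t$. Let $M_t=\sum_{z\in Z_t}|\nu_z|$ and $\Lambda=\max_{z\in Z_t}\Lambda_z$. By the definition of $D_v$, each $\Lambda_z$ in the group is within $\eta_v$ of $0$ or of $\Lambda$. Choose $\chi_z\in\{0,1\}$ with $|\Lambda_z-\chi_z\Lambda|\le\eta_v$, and put $k=\sum_{z\in Z_t}\nu_z\chi_z$. Eqs. 10 and 11 give $|k|\Lambda\le3M\eta_v$.

For $z,z'\in Z_t$ we have $J_v(z,z')=\min(\Lambda_z,\Lambda_{z'})$, which is within $\eta_v$ of $\chi_z\chi_{z'}\Lambda$. Since $|k|\le M_t\le M$, the group contributes at most

$$k^2\Lambda+M_t^2\eta_v\le4M_tM\eta_v .$$

Summing over groups gives $Q_v\le5M^2\eta_v$, and so

$$\langle Q\rangle\le CM^4R.\tag{12}$$

**Comparison.** Eqs. 9 and 12 give $NH\le CM^5R$. Divide by $NH$, and use $H\ge cM^{-6}$ and $H_\beta\le6H/n$:

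$$1\le C\left(\frac{M^{11}\log N}{\sqrt N}+\frac{M^5N^{3/2}}{n}\right).$$

The constant $C$ here does not depend on $C_0$ or $C_1$. For $C_1$ large, the first term contributes less than $1/2$ for every $M$. The numerator of the second term is $C_1^{3/2}M^{39.5}$, so for $C_0$ large it also contributes less than $1/2$. This is a contradiction. ∎

**Restricted Boltzmann machines.** The theorem also covers the undirected analogue of the model. Suppose each hidden unit has the same weight $w_j$ to all $n$ visible units. Then a configuration with $t$ ones has probability proportional to $e^{bt}\prod_j(1+e^{c_j+w_jt})$. Deleting units with $w_j=0$ and flipping those with $w_j>0$ puts this in the form of Eq. 2, which gives the following.

**Corollary 1.** *For $n\ge C_0\ell^{40}$, two such machines with at most $\ell$ hidden units and the same visible distribution agree up to permuting and flipping hidden units and deleting units of zero weight.*

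## 4 Bounds for Typical Parameters

Far fewer observables are needed if we discard a set of measure zero. In this section, "almost every" refers to Lebesgue measure on the $2\ell+1$ free parameters of models with $\ell$ proper experts.

### 4.1 Local Identifiability

**Theorem 2.** *Almost every model is locally identifiable from $2\ell+1$ observables. No model with $\ell$ proper experts is locally identifiable from $2\ell$ observables.*

*Proof.* Treat $\kappa$ as a free parameter and extend Eq. 2 to $t=0$. Consider the Jacobian of $(\log\mu_t)_{t=0}^{2\ell+1}$ with respect to the logarithms of $\kappa,\gamma,a_j,\beta_j$. Its columns, as functions of $t$, are

$$1,\qquad t,\qquad\frac{a_j\beta_j^t}{1+a_j\beta_j^t},\qquad\frac{t\,a_j\beta_j^t}{1+a_j\beta_j^t}\qquad(1\le j\le\ell).$$

Fix distinct $\beta_j$, divide the columns for expert $j$ by $a_j$, and let every $a_j$ tend to $0$. The limiting columns $1,t,\beta_j^t,t\beta_j^t$ form a confluent Vandermonde matrix on distinct nonzero nodes, which is nonsingular.

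The determinant is thus a nonzero rational function of the $a_j$ and $\beta_j$ alone. Wherever it is nonzero, the map is locally injective, and so is its restriction to $\mu_0=1$. The second statement holds because no continuous map from an open subset of $\mathbb R^{2\ell+1}$ to $\mathbb R^{2\ell}$ is injective. ∎

### 4.2 Global Identifiability

The next proof uses the stabilization of field degrees under a shift, a standard device in difference algebra (Cohn, 1965). The competing model in Definition 1 remains arbitrary.

**Theorem 3.** *Almost every model is identified by $n$ observables whenever $n\ge4(\ell+1)\log_2(2\ell+2)$.*

*Proof.* View $\mu_t$, for $t\ge0$, as a polynomial of degree $(\ell+1)(t+1)$ in the $2\ell+2$ indeterminates $\kappa,\gamma,a_j,\beta_j$. Let $\mathcal F$ be their field of rational functions over $\mathbb C$, and let $\mathcal F_k=\mathbb C(\mu_0,\dots,\mu_{k-1})$.

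By the Jacobian computation above, $\mu_0,\dots,\mu_{2\ell+1}$ are algebraically independent. Bézout's inequality then gives

$$[\mathcal F:\mathcal F_{2\ell+2}]\le\big(2(\ell+1)^2\big)^{2\ell+2}.$$

Each proper extension has degree at least two. So $\mathcal F_{k+1}=\mathcal F_k$ for some

$$k\le(2\ell+2)\big(1+\log_2(2(\ell+1)^2)\big)=4(\ell+1)\log_2(2\ell+2).$$

Hence there are polynomials $F,G$ such that, for $s=0$,

$$F(\mu_s,\dots,\mu_{s+k-1})\,\mu_{s+k}=G(\mu_s,\dots,\mu_{s+k-1}),\tag{13}$$

and the coefficient of $\mu_{s+k}$ is a nonzero polynomial in the parameters. The substitution $\kappa\mapsto\kappa\gamma$, $a_j\mapsto a_j\beta_j$ is an automorphism of $\mathcal F$ that sends $\mu_t$ to $\mu_{t+1}$. So both statements hold for every $s\ge0$.

Outside a set of measure zero, none of these countably many coefficients vanishes. Take such a parameter value, and any competitor with the same $\mu_1,\dots,\mu_k$. The competitor also satisfies Eq. 13, after we pad it with factors having $a_j=0$. By induction the two sequences agree for all $t\ge1$. Theorem 1 shows that their essential parameters agree.

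Finally, uniqueness among sequences of the form in Eq. 2 is unaffected by rescaling $\kappa$. By Fubini's theorem it holds for almost every $(\gamma,a_j,\beta_j)$ and every $\kappa>0$, including $\kappa=\prod_j(1+a_j)^{-1}$. ∎

## 5 Discussion

We have shown that polynomially many exchangeable observables determine every product of binary experts, where the previous bound was exponential. We have also found the exact number needed for local identifiability, and a bound within a logarithmic factor of optimal for uniqueness at almost every parameter value.

The number of observables needed in the worst case lies between $2\ell+1$ and $O(\ell^{40})$. We have not optimized the exponent, and we do not know whether a linear number suffices.

Our proof does not give an efficient algorithm or a useful bound on how errors in the moments affect the parameters. Fast and robust identification, which Gordon *et al.* (2023) set as a longer-term goal, remains open. The transfer to algebraic numbers preserves exact equalities, so approximate equalities may need a different approach.

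Another question is whether a polynomial bound holds for experts with more than two states. Their factors are sums of three or more exponentials, and an analogue of Lemma 5 for such sums would be a natural first step.
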